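\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bb}{\mathbf{b}}

\begin{document}

\title{\textbf{Semiquantitative Group Testing in One Round:\\ Near-Optimal Designs for Arbitrary Thresholds,\\ Given Dilution or a Known Positive}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In semiquantitative group testing (SQGT), a test reports which of $\tau$ levels is reached by the defective material in a pool. We study how many nonadaptive tests are needed to identify every set of at most $d$ defectives among $n\geq\tau$ subjects. If one known positive sample may be added to the pools, the answer for arbitrary integer thresholds $\eta_1<\dots<\eta_{\tau-1}$ is $d+\min\{d^2/\sum_i\eta_i,\,n/\tau\}$, up to factors polylogarithmic in $n$. A formula of the same form holds for thresholds with arbitrary gaps if samples may be diluted. The lower bounds apply to all nonnegative test matrices. For exact thresholds and integer matrices without a known positive, our general bounds do not match. In that setting we show that, for $n\geq d^{1+\epsilon}$, about $\log d\log\log d$ equidistant thresholds with spacing at least $d^2$ suffice to meet the counting bound, up to a constant factor, in a single round.
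\end{abstract}

\section{Introduction}

Group testing (GT), which goes back to Dorfman~\cite{D43}, finds a few defectives in a large population by testing pools of subjects. A conventional test only says whether a pool contains a defective. If all tests are chosen in advance and no errors are allowed, then roughly $d^2$ tests are needed for $d$ defectives among $n\geq d^2$ subjects~\cite{F96,DH00}. If tests return exact counts, roughly $d$ suffice.

Most measuring devices lie between these extremes. In threshold GT~\cite{D06}, the count is compared with one threshold, and the answer may be arbitrary inside a gap. In semiquantitative group testing (SQGT), due to Emad and Milenkovic~\cite{EM14,EM16}, subjects contribute different amounts of sample to a pool, and the total defective amount is compared with $\tau-1$ thresholds. This models the readout of polymerase chain reaction (PCR) tests~\cite{acdc}. Cheraghchi, Gabrys and Milenkovic~\cite{CGM21} gave a two-round scheme, and a nonadaptive scheme with $O(d^2\log n\log\log\tau/\log\tau)$ tests, for the \emph{saturation} thresholds $1,2,\dots,\tau-1$. Their first open problem is to treat general thresholds.

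The nonadaptive problem is understood for some special thresholds. For saturation and binary matrices, Kowalski and Pajak~\cite{KP21} showed that the answer is $d+\min\{d^2/\tau^2,n/\tau\}$ up to polylogarithmic factors. De Marco, Jurdzi\'nski and Kowalski~\cite{DJK21} showed that $O(\sqrt{d\log d})$ consecutive thresholds are as good as exact counts. One threshold near $d/2$ permits $O(d^{3/2}\log n)$ tests when the number of defectives is known~\cite{DJKRS20}; see~\cite{CMM26} for related lower bounds. For constant thresholds with a gap $g>0$, binary matrices cannot recover the defectives exactly, and the best possible approximate recovery takes about $d^{g+2}$ tests~\cite{D06,C13}. Tran, McMorrow and Scarlett~\cite{TMS26} study selectable thresholds when a small error probability is allowed. We are not aware of matching bounds for a general quantizer.

Here, we give such bounds under a mild assumption on how pools are prepared. We attach to every quantizer, with or without gaps, an \emph{area} $\Gamma$. For $n\geq\max\{d^2,\tau\}$, the optimal number of nonadaptive tests is
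\[
d+d^2/\Gamma
\]
up to factors polylogarithmic in $n$. One more term covers smaller populations. For exact thresholds, $\Gamma$ is the sum of the thresholds up to a factor $O(\log\tau)$. Thus the height of the thresholds matters as much as their number, and one threshold at $\tau^2$ does the work of the $\tau-1$ saturation thresholds. The upper bound needs any one of three things: diluted samples; a known positive sample, when thresholds are exact; or gaps at least the square root of the thresholds. The lower bound needs none of them.

For exact thresholds, integer matrices and no known positive, which is the model of~\cite{CGM21}, we obtain weaker general bounds and do not settle the problem. We do obtain a tight result there for widely spaced equidistant thresholds. If $n\geq d^{1+\epsilon}$ and $\log d\log\log d\leq\tau\leq n$, one round is then within a constant factor of any adaptive scheme.

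Our designs halve the error in successive layers, as in~\cite{KP21}, using the majority vote of expander decoding~\cite{SS96}. Recovering a count by repeating a pool against several thresholds appears in~\cite{TMS26}. Our lower bound refines the jamming argument used for cover-free families and in~\cite{KP21}. The new points are the parameter $\Gamma$, a converse valid for arbitrary weights and gaps, and a way to turn any quantizer into a counter whose cost matches that converse.

The paper is organized as follows. Section~\ref{sec:back} sets up the model and proves the lower bound. Section~\ref{sec:general} gives the matching designs. Section~\ref{sec:counting} treats equidistant thresholds.

\section{Terminology, SQGT Background, and Bounds}\label{sec:back}

The subjects form the set $[n]=\{1,\dots,n\}$, and the defectives form a set $I\subseteq[n]$ with $|I|\leq d$, where $2\leq d\leq n$. We write $\log$ for the base-$2$ logarithm and $\triangle$ for symmetric difference. All implied constants are absolute unless stated otherwise.

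A \emph{design} with $m$ tests consists of a nonnegative $m\times n$ matrix $\bA$ and a nonnegative vector $\bb$. The \emph{load} of test $i$ is
\[
b_i+\sum_{j\in I}\bA(i,j).
\]
Here $b_i$ is the amount taken from a known positive sample. If no such sample is available, then $\bb=\mathbf 0$.

A \emph{quantizer} with $\tau\geq2$ levels is a list of \emph{transitions} $[l_k,u_k]$, $1\leq k<\tau$, where $0\leq l_k<u_k$ and both sequences are nondecreasing. A test with load $s$ returns an adversarially chosen integer between $|\{k:u_k\leq s\}|$ and $|\{k:l_k<s\}|$. \emph{Exact thresholds} are the case $[l_k,u_k]=[\eta_k-1,\eta_k]$, with integers $1\leq\eta_1<\dots<\eta_{\tau-1}$. On integer loads they give the usual SQGT outcome $|\{k:\eta_k\leq s\}|$. The case $\tau=2$ is threshold GT with a gap.

A \emph{window} is a closed interval that contains a transition. Two loads $s\leq s'$ have no possible outcome in common if and only if $[s,s']$ is a window. We then say that they are \emph{resolved}. A design is \emph{identifying} if, for any two distinct sets of size at most $d$, the two loads are resolved in some test.

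For $s\geq0$ and $a>0$, let $N(s,a)$ be the largest number of windows of length $a$ in $[s,\infty)$ with pairwise disjoint interiors. Define
\begin{equation}\label{eq:area}
\Gamma=\sup_{s,a}\Big(1+\frac sa\Big)N(s,a),\qquad \nu=\max_a N(0,a).
\end{equation}
We call $\Gamma$ the \emph{area} of the quantizer. It is finite, and $1\leq\nu\leq\min\{\Gamma,\tau-1\}$.

\begin{claim}\label{cl:exact}
For exact thresholds, $\nu=\tau-1$ and $\Gamma=\max_k(\tau-k)\eta_k$, and both are attained with $a=1$. Moreover, $\Gamma\leq\sum_k\eta_k\leq(1+\ln\tau)\Gamma$.
\end{claim}
\begin{IEEEproof}
If $N(s,a)=\tau-k\geq1$, then $a\geq1$, and one of the windows contains a transition of index at most $k$. Hence $s\leq\eta_k-1$ and $1+s/a\leq\eta_k$. Conversely, $N(\eta_k-1,1)=\tau-k$ and $N(0,1)=\tau-1$. The last assertion follows from $(\tau-k)\eta_k\leq\sum_{k'\geq k}\eta_{k'}$ and $\eta_k\leq\Gamma/(\tau-k)$.
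\end{IEEEproof}

Fix one possible outcome for each load. An identifying design then assigns different outcome vectors to different sets, which gives the \emph{counting bound}
\begin{equation}\label{eq:count}
m\geq\frac{d\,\log\max\{2,n/d\}}{\log\tau}.
\end{equation}
It holds for adaptive schemes as well.

Our second bound hides one subject $j$. Whenever a test would notice $j$, we declare defective another subject who weighs at least as much in that test. This pushes the load past a window for good, and $\Gamma$ limits the number of windows to be passed.

\begin{theorem}\label{th:lower}
For every quantizer, every identifying design, with arbitrary nonnegative real $\bA$ and $\bb$, satisfies
\[
m>\frac1{12}\min\Big\{\frac{d^2}{\Gamma},\ \frac{n}{\nu(1+\ln n)}\Big\}.
\]
\end{theorem}
\begin{IEEEproof}
Suppose not. Let $h=\lfloor d/2\rfloor$. Choose a uniformly random set $S\subseteq[n]$ of size $h+1$ and a uniformly random $j\in S$, and put $B=S\setminus\{j\}$. Let $a_i=\bA(i,j)$, and let $s_i$ be the load of $B$ in test $i$. Put $N_i=N(s_i,a_i)$ if $a_i>0$, and $N_i=0$ otherwise. When $a_i>0$, definition~\eqref{eq:area} gives
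\[
N_i\leq\Gamma\frac{a_i}{s_i+a_i}\leq\Gamma\frac{\bA(i,j)}{\sum_{j'\in S}\bA(i,j')}.
\]
Averaging over $j\in S$ shows that $\mathbb E N_i\leq\Gamma/(h+1)$. Hence $\mathbb E\sum_iN_i\leq2m\Gamma/d\leq d/6$.

Next, for each test $i$, order $[n]\setminus B$ by nonincreasing weight in that test, breaking ties by index. Let $\rho_i$ be the position of $j$ in this order. Given $B$, the position is uniform over at least $n/2$ values. Therefore
\[
\mathbb E\sum_i\frac{\nu}{\rho_i}\leq\frac{2m\nu(1+\ln n)}{n}\leq\frac16 .
\]
By Markov's inequality and $N_i\leq\nu$, we can fix $B$ and $j$ with
\begin{equation}\label{eq:good}
\sum_iN_i<\frac d2,\qquad\sum_i\frac{N_i}{\rho_i}<1 .
\end{equation}

We now reserve, for each test $i$, a set $R_i$ of $N_i$ subjects that precede $j$ in its order, so that the sets $R_i$ are pairwise disjoint. To do so, process the tests by nondecreasing $\rho_i$. The total demand up to and including test $i$ is at most $\rho_i\sum_{i'}N_{i'}/\rho_{i'}<\rho_i$. Since $j$ has $\rho_i-1$ predecessors, a greedy choice succeeds.

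Start with $I=B$. As long as some test $i$ resolves the loads of $I$ and $I\cup\{j\}$, select such a test and add an unused member of $R_i$ to $I$. If $s$ is the load of $I$ in test $i$ at that moment, then $s\geq s_i$ and $[s,s+a_i]$ is a window. After the addition the load is at least $s+a_i$, and it never decreases. So the windows arising from different selections of test $i$ have disjoint interiors, and test $i$ is selected at most $N_i$ times. In particular, an unused member of $R_i$ is always available when needed.

The process stops with a set $I\not\ni j$ that no test resolves from $I\cup\{j\}$. By~\eqref{eq:good}, $|I|+1\leq h+\sum_iN_i+1\leq d$. This contradicts the assumption that the design is identifying.
\end{IEEEproof}

\section{Nonadaptive SQGT for General Quantizers}\label{sec:general}

We match Theorem~\ref{th:lower} under each of three \emph{protocols}.
\begin{itemize}
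\item[(D)] \emph{Dilution.} The quantizer is arbitrary, $\bA$ is real, and $\bb=\mathbf0$.
\item[(P)] \emph{Known positive.} The thresholds are exact, $\bA$ is binary, and $\bb$ is an integer vector.
\item[(W)] \emph{Wide gaps.} We have $u_k-l_k\geq\sqrt{u_k}$ for all $k$, $\bA$ is an integer matrix, and $\bb=\mathbf0$.
\end{itemize}

The first step is to make the quantizer count. A pair $(w,b)$ \emph{serves} an integer $c\geq0$ if $[b+wc,\,b+w(c+1)]$ is a window. A \emph{$K$-counter} is a list of pairs such that each of $0,\dots,K-1$ is served by some pair. Its \emph{size} is the number of pairs. To apply a counter to a pool $P\subseteq[n]$, we run one test per pair $(w,b)$, with weight $w$ on each member of $P$ and amount $b$ of the known positive.

Any two counts $c<c'$ with $c<K$ are resolved by the pair that serves $c$. Hence the outcomes determine $\min\{|P\cap I|,K\}$. Note also that, for $\kappa\leq K$, a $K$-counter contains a $\kappa$-counter of size at most $\kappa$.

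For real $x\geq1$, an \emph{$(x,N)$-cluster} is a family of $N\geq1$ windows $[y,y+a]$ of a common length $a$, with disjoint interiors, such that $x\leq1+y/a<4x$. Necessarily $N\leq4x$ and $N<\tau$.

\begin{claim}\label{cl:cluster}
There is a cluster with $xN\geq\Gamma/4$. If $\Gamma\leq d$, there is also one with $N\geq\nu/(2\log d)$. For exact thresholds, both can be chosen with $a=1$.
\end{claim}
\begin{IEEEproof}
Choose $s,a$ such that $x=1+s/a$ and $N_0=N(s,a)$ satisfy $xN_0\geq\Gamma/2$. By~\eqref{eq:area}, at most $\Gamma/(4x)\leq N_0/2$ of the $N_0$ windows have $1+y/a\geq4x$. The others form the first cluster.

For the second, take $\nu$ windows of a common length $a$ with disjoint interiors. Each has $1\leq1+y/a\leq\Gamma\leq d$. Thus they fall into at most $2\log d$ ranges $4^k\leq1+y/a<4^{k+1}$, and we take the fullest range. The last assertion follows from Claim~\ref{cl:exact}.
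\end{IEEEproof}

The next lemma shows that one test can serve about $N$ counts at once. The covering step is the standard one used for additive complements~\cite{L54}.

\begin{lemma}\label{lem:counter}
Suppose there is an $(x,N)$-cluster, with $a=1$ in the case of protocol (P). Under each protocol there is then a $K$-counter with $K\geq x/16$ and size $O((K/N)\log^2\tau)$.
\end{lemma}
\begin{IEEEproof}
The count $0$ is served by $(\lceil u_1\rceil,0)$ under (D) and (W), and by $(1,\eta_1-1)$ under (P). If $x<16$, then $N<64$ and we take $K=1$. Assume $x\geq16$ and put $K=\lfloor x/4\rfloor$.

Suppose that a random admissible pair serves each member of a set $C\subseteq\{0,\dots,K-1\}$ with probability at least $N/(16x)$. Then $\lceil16x\ln(2N)/N\rceil$ independent pairs leave at most $x/N$ members unserved in expectation. Serving those individually, we conclude that
\begin{equation}\label{eq:cover}
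O\big((x/N)\log 2N\big)\ \text{ pairs serve all of } C.
\end{equation}

Under (P), the windows are $N$ transitions $[\eta-1,\eta]$ with $x\leq\eta<4x$. Each count $c<K$ is served by the $N$ pairs $(1,\eta-1-c)$. A uniformly random integer $b\in[0,4x)$ therefore serves $c$ with probability at least $N/(5x)$, and~\eqref{eq:cover} completes this case.

Under (D) and (W), let $1\leq c<K$, and let $[y,y+a]$ belong to the cluster. Every weight
\begin{equation}\label{eq:weights}
w\in\Big(\frac{y-a}{c},\ \frac yc\Big]
\end{equation}
serves $c$ with $b=0$. Indeed, $wc\leq y$. Also $y-a\geq(x-2)a\geq2ca$, so $w>2a$ and $wc+w>y+a$.

For fixed $c$, the $N$ intervals~\eqref{eq:weights} are disjoint and have length $a/c$. If $c$ lies in a dyadic range $[\kappa,2\kappa)$, they are contained in $(0,4xa/\kappa]$. Under (D), a uniformly random $w$ from this last interval serves $c$ with probability at least $N/(8x)$.

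Under (W), the window contains a transition $[l,u]$ with $a^2\geq u>y\geq(x-1)a$. Hence $a\geq x-1\geq c$, and each interval~\eqref{eq:weights} contains at least $a/(2c)$ integers. A uniformly random integer in $(0,4xa/\kappa]$ thus serves $c$ with probability at least $N/(16x)$.

In both cases, we serve the counts $c\leq x/N$ individually and apply~\eqref{eq:cover} to each of the $O(\log2N)$ dyadic ranges that contain the remaining counts. Since $x=O(K)$ and $N<\tau$, the size is as claimed.
\end{IEEEproof}

The second step is to choose the pools. Given an estimate of $I$ with at most $t$ errors, one \emph{layer} of pools halves that number. As $t$ decreases, fewer pools are needed, but each must be counted to a higher value.

\begin{lemma}\label{lem:layer}
Let $1\leq t\leq d$ and $\kappa\geq1$ be integers. There is a family of
\[
O\Big(\Big(t+\min\Big\{\frac{d^2}{\kappa^2t},\ \frac n\kappa\Big\}\Big)\log n\Big)
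\]
pools with the following property. For all $I,J\subseteq[n]$ with $|I|\leq d$ and $|I\triangle J|\leq t$, a set $J'$ with $|I\triangle J'|\leq\lfloor t/2\rfloor$ can be computed in polynomial time from $J$ and the values $\min\{|P\cap I|,\kappa\}$ for the pools $P$ of the family.
\end{lemma}
\begin{IEEEproof}
Let $f_1,\dots,f_L:[n]\to[q]$ be independent uniformly random maps. The pools are the $qL$ preimages $f_\ell^{-1}(v)$. The two bounds come from the two choices
\begin{align*}
q&=\lceil400(t+d/\kappa)\rceil,& L&=\lceil400(1+d/(\kappa t))\log n\rceil;\\
q&=\lceil400(t+n/\kappa)\rceil,& L&=\lceil400\log n\rceil.
\end{align*}
Put $r=\lfloor t/2\rfloor+1$, so that $t/2<r\leq t$. We claim that, with positive probability, both of the following hold.
\begin{itemize}
\item[(i)] For every $U\subseteq[n]$ with $|U|\leq2t$, fewer than $rL/8$ pairs $(\ell,j)\in[L]\times U$ have $f_\ell(j)=f_\ell(j')$ for some smaller $j'\in U$.
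\item[(ii)] For all disjoint $E,F\subseteq[n]$ with $|E|=r$ and $|F|\leq d$, fewer than $\kappa rL/4$ pairs $(\ell,j)\in[L]\times F$ have $f_\ell(j)\in f_\ell(E)$.
\end{itemize}
We use the Chernoff bound $\Pr(X\geq z)\leq2^{-z}$, valid for binomial $X$ and $z\geq6\,\mathbb EX$.

For (i), expose the values one at a time. The number of pairs is dominated by a binomial variable of mean at most $2tL\cdot2t/q\leq tL/100$. So each $U$ fails with probability at most $2^{-tL/16}\leq n^{-25t}$, and there are at most $n^{4t}$ sets $U$.

For (ii), condition on the values on $E$. With the first choice of parameters, the number of pairs is dominated by a binomial variable of mean at most $dLr/q\leq\kappa rL/400$. So each $(E,F)$ fails with probability at most $2^{-\kappa rL/4}\leq n^{-50d}$, and there are at most $n^{3d}$ such pairs of sets. With the second choice, it suffices to bound the number of pairs for $F=[n]\setminus E$. The mean is again at most $\kappa rL/400$, the failure probability is at most $n^{-100r}$, and there are at most $n^r$ sets $E$. This proves the claim, and we fix maps satisfying (i) and (ii).

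Say that a pool $P$ \emph{disagrees} if $\min\{|P\cap I|,\kappa\}\neq\min\{|P\cap J|,\kappa\}$. Obtain $J'$ from $J$ by switching the status of every subject for which more than $L/2$ of its $L$ pools disagree.

Suppose that $I\triangle J'$ contains a set $E$ of size $r$. Put $D=I\triangle J$, $U=D\cup E$ and $F=I\setminus E$. Call $(\ell,j)\in[L]\times E$ \emph{bad} if the $\ell$-th pool of $j$ contains another member of $U$, or contains at least $\kappa$ members of $F$. By (i), fewer than $rL/4$ pairs are bad for the first reason. The remaining pairs correspond to distinct pools, so by (ii) fewer than $rL/4$ of them are bad. Hence some $j\in E$ has fewer than $L/2$ bad pairs.

Let $P$ be the pool of a pair $(\ell,j)$ that is not bad. The sets $I$ and $J$ coincide on $P\setminus\{j\}$ and have at most $\kappa-1$ members there. So $P$ disagrees if and only if $j\in D$. The majority vote therefore gives $j$ its correct status, contradicting $j\in I\triangle J'$.
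\end{IEEEproof}

\begin{lemma}\label{lem:assemble}
Given a $K$-counter of size $T$, there is an identifying design, built from its pairs and decodable in polynomial time, with
\[
m=O\Big(\Big(d\log d+T\min\Big\{\frac{d^2}{K^2},\frac{n\log d}{K}\Big\}\Big)\log n\Big).
\]
\end{lemma}
\begin{IEEEproof}
Use one layer for each of $t=d,\lfloor d/2\rfloor,\lfloor d/4\rfloor,\dots,1$. All tests are run at the same time. The decoder starts from $J=\emptyset$, applies Lemma~\ref{lem:layer} to the layers in this order, and ends with $J=I$.

If $t\geq d/K$, take $\kappa=\lceil d/t\rceil\leq K$. The layer has $O(t\log n)$ pools, and each needs a counter of size at most $\kappa\leq2d/t$. These layers use $O(d\log d\log n)$ tests in total.

If $t<d/K$, take $\kappa=K$ and use the whole counter. Now $t<d^2/(K^2t)$ and $t<n/K$. The layer therefore uses $O(T\min\{d^2/(K^2t),n/K\}\log n)$ tests. There are $O(\log d)$ layers, and the sum of $1/t$ over them is at most $2$.
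\end{IEEEproof}

We can now state the main result.

\begin{theorem}\label{th:main}
Under each of the protocols (D), (P) and (W), there are identifying designs, decodable in polynomial time, with
\begin{equation}\label{eq:up1}
m=O\Big(\Big(d\log d+\frac{d^2}{\Gamma}\log^2\tau\Big)\log n\Big)
\end{equation}
and with
\begin{equation}\label{eq:up2}
m=O\Big(\Big(d+\frac n\nu\Big)\log^2\tau\,\log^2d\,\log n\Big).
\end{equation}
Consequently, for $\tau\leq n$, the smallest number of tests under each protocol is
\[
d+\min\Big\{\frac{d^2}{\Gamma},\ \frac n\nu\Big\}
\]
up to a factor $(\log n)^{O(1)}$. For exact thresholds under (D) or (P), one may replace $\Gamma$ by $\sum_k\eta_k$ and $\nu$ by $\tau$.
\end{theorem}
\begin{IEEEproof}
Apply Lemma~\ref{lem:counter} to the first cluster of Claim~\ref{cl:cluster}. The resulting counter has $T/K^2=O(\log^2\tau/(KN))=O(\log^2\tau/\Gamma)$, so Lemma~\ref{lem:assemble} gives~\eqref{eq:up1}. If $\Gamma>d$, then~\eqref{eq:up1} implies~\eqref{eq:up2}. Otherwise the second cluster gives a counter with $T/K=O(\log^2\tau\log d/\nu)$, and Lemma~\ref{lem:assemble} gives~\eqref{eq:up2}. The matching lower bounds are~\eqref{eq:count} and Theorem~\ref{th:lower}. The last assertion is Claim~\ref{cl:exact}.
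\end{IEEEproof}

Since $\nu\leq\Gamma$, the formula reads $d+d^2/\Gamma$ when $n\geq d^2$. In that range, and up to polylogarithmic factors, we obtain the following optimal numbers of tests.
\begin{itemize}
\item Equidistant thresholds $\eta_k=k\Delta$, under (D) or (P), require $d+d^2/(\tau^2\Delta)$ tests. The case $\Delta=1$ agrees with~\cite{KP21}.
\item A single transition $[l,u]$ has $\Gamma=u/(u-l)$. Under (D), exact recovery is possible for every gap and requires $d+d^2(u-l)/u$ tests.
\item A PCR-like readout with transitions $[(1-\delta)2^k,2^k]$, where $0<\delta\leq1/2$, requires $d+\delta d^2$ tests under (D), whatever the number of cycles.
\end{itemize}
To check the last item, put $x=1+s/a$, and note that $x\leq1/\delta$ whenever $N(s,a)\geq1$. Every window counted by $N(s,a)$, other than the leftmost, contains a transition with $xa\leq2^k\leq a/\delta$. Hence $N(s,a)\leq2+\log(1/(\delta x))$, which gives $\Gamma=O(1/\delta)$. A single transition shows that $\Gamma\geq1/\delta$.

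We turn to the \emph{plain model} of~\cite{CGM21}, in which the thresholds are exact, $\bA$ is an integer matrix, and $\bb=\mathbf0$. Theorem~\ref{th:lower} still applies, but the counters available to us are weaker.

\begin{corollary}\label{cor:plain}
In the plain model with largest threshold $\eta$, there is an identifying design with
\[
m=O\big((d\log d+d^2/\sqrt\eta\,)\log n\big).
\]
If $n\geq d^2$, every identifying design has $m=\Omega(d^2/(\eta^2\log n))$.
\end{corollary}
\begin{IEEEproof}
Let $K=\lfloor\sqrt\eta\rfloor$. For $0\leq c<K$, the weight $w=\lceil\eta/(c+1)\rceil$ satisfies $w(c+1)\geq\eta$ and
\[
wc\leq\frac{(\eta+c)c}{c+1}=\eta-\frac{\eta-c^2}{c+1}\leq\eta-1.
\]
This gives a $K$-counter of size $K$, and we apply Lemma~\ref{lem:assemble}. The lower bound follows from Theorem~\ref{th:lower}, because $\nu\leq\Gamma\leq\eta^2$.
\end{IEEEproof}

Thus, for $d^2\leq n\leq d^{O(1)}$, the plain model admits $d^{2-\Omega(1)}$ tests if and only if its largest threshold is $d^{\Omega(1)}$.

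\section{Meeting the Counting Bound in One Round}\label{sec:counting}

Throughout this section we work in the plain model with $\eta_k=k\Delta$ for a positive integer $\Delta$. We save logarithmic factors in two ways. One random block of tests replaces the first layers, and a more efficient counter is used in the others. Let $\tau_0\geq51$ be a sufficiently large absolute constant.

\begin{claim}\label{cl:top}
If $\tau_0\leq\tau\leq n$, there are $O(d\log n/\log\tau)$ tests that resolve all sets $I,I'$ of size at most $d$ with $|I\triangle I'|>d/\log\tau$.
\end{claim}
\begin{IEEEproof}
Let $g=\lceil\tau^{1/3}\rceil$ and $p=\min\{1,g/d\}$. Choose the entries independently. Each is $0$ with probability $1-p$, and is otherwise uniform on $\{\Delta,2\Delta,\dots,g\Delta\}$.

A test resolves $I$ and $I'$ if their loads differ and the load of $I$ is less than $(\tau-1)\Delta$. All its entries on $I\triangle I'$ vanish with probability at most $e^{-g/\log\tau}$. If they do not all vanish, the loads are equal with probability at most $1/g$. The load of $I$ has mean at most $g^2\Delta$. Hence the test fails with probability at most
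\[
e^{-g/\log\tau}+\frac1g+\frac{g^2}{\tau-1}\leq\tau^{-1/4}.
\]
There are at most $n^{4d}$ pairs of sets, so $\lceil17d\log n/\log\tau\rceil$ tests suffice.
\end{IEEEproof}

\begin{claim}\label{cl:uniform}
If $\tau\geq\tau_0$, $\Delta\geq d^2$ and $\kappa\leq d$, there is a $\kappa$-counter of size $O(1+\kappa/\tau)$ with integer weights and $b=0$.
\end{claim}
\begin{IEEEproof}
Put $\theta=\tau-1\geq50$. The weight $\Delta$ serves every $c<\theta$. It remains to serve the counts in $[y/2,y)$ with $O(y/\theta)$ weights, for each $y=2\theta,4\theta,\dots$ smaller than $2\kappa$. We use
\[
w_k=\lceil2\theta\Delta/k\rceil,\qquad 2y\leq k\leq k_1:=2y+\lceil8y/\theta\rceil+1.
\]
Write $\sigma_k=\Delta/w_k$ and $z=k/(2\theta)$. Then $z-z^2/\Delta\leq\sigma_k\leq z$. Since $k\leq5y\leq10d$, we have $z^2/\Delta\leq25/\theta^2\leq1/(2\theta)$. Consequently,
\[
\frac{k-1}{2\theta}\leq\sigma_k\leq\frac{k}{2\theta}.
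\]

Fix $c\in[y/2,y)$ and let $i=\lfloor c\theta/y\rfloor$, so that $\theta/4\leq i\leq\theta$. We have $i\sigma_{2y}\leq c$, whereas
\[
i\sigma_{k_1}\geq\frac{iy}{\theta}\Big(1+\frac4\theta\Big)\geq\frac{(i+1)y}{\theta}>c.
\]
The sequence $i\sigma_k$ grows by at most $1$ at each step. So some $k$ has $c<i\sigma_k\leq c+1$, that is, $cw_k<\eta_i\leq(c+1)w_k$. These numbers are integers, so $w_k$ serves $c$.
\end{IEEEproof}

\begin{theorem}\label{th:uniform}
Let $\tau\leq n$ and $\eta_k=k\Delta$. In the plain model, there is an identifying design with
\begin{equation}\label{eq:sat}
m=O\Big(\Big(\frac{d}{\log\tau}+\frac{d^2}{\tau^2}\Big)\log n\Big).
\end{equation}
If $\Delta\geq d^2$, there is also one with
\begin{equation}\label{eq:fine}
m=O\Big(\Big(\frac1{\log\tau}+\frac{\log d}{\tau}\Big)d\log n\Big).
\end{equation}
In particular, suppose that $\Delta\geq d^2$, $\tau\geq\log d\log\log d$, and $n\geq d^{1+\epsilon}$ for a fixed $\epsilon>0$. Then the optimal number of tests is $\Theta_\epsilon(d\log n/\log\tau)$ for every number of rounds, including one.
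\end{theorem}
\begin{IEEEproof}
If $\tau<\tau_0$, both bounds follow from Corollary~\ref{cor:plain}. Otherwise, run the tests of Claim~\ref{cl:top}. Any set $J$ of size at most $d$ that is consistent with their outcomes satisfies $|I\triangle J|\leq t_0:=\lfloor d/\log\tau\rfloor$. We find such a set by exhaustive search, so this decoder is not efficient. If $t_0=0$, we are done. If not, we add the layers of Lemma~\ref{lem:layer} for $t=t_0,\lfloor t_0/2\rfloor,\dots,1$.

For~\eqref{eq:sat}, take $\kappa=\tau-1$. The single weight $\Delta$ is a $\kappa$-counter, so layer $t$ uses $O((t+d^2/(\tau^2t))\log n)$ tests. For~\eqref{eq:fine}, take $\kappa=\lceil d/t\rceil$ and the counter of Claim~\ref{cl:uniform}. Layer $t$ then uses $O((t+d/\tau)\log n)$ tests. Summing over the layers gives both bounds.

Finally, $\tau\geq\log d\log\log d$ implies $(\log d)/\tau=O(1/\log\tau)$, so~\eqref{eq:fine} matches~\eqref{eq:count}.
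\end{IEEEproof}

For $\Delta=1$, the bound~\eqref{eq:sat} is close to those of~\cite{DJK21,KP21}. Like them, it shows that the nonadaptive lower bound of order $d^2\log_dn/(\log\tau)^3$, announced without proof in~\cite{CGM21}, cannot hold as stated: at $\tau=\lceil\sqrt d\,\rceil$, only $O(d\log n)$ tests are needed. The bound~\eqref{eq:fine} shows that widely spaced thresholds and nonbinary matrices reach the counting bound with exponentially fewer levels than are used in~\cite{DJK21}.

\textbf{Open Problems.} The results above leave the following questions unanswered.
\begin{itemize}
\item Is a known positive really needed for exact thresholds? For one threshold $u\leq d$ and $n\geq d^2$, our bounds in the plain model are about $d^2/u$ and $d^2/\sqrt u$.
\item Can the logarithmic gaps be closed? The term $d^2/\Gamma$ in Theorem~\ref{th:lower} carries no factor $\log n$, and we do not know whether the factor $\log d$ in~\eqref{eq:fine} is necessary.
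\item Our designs are obtained by the probabilistic method. Are there explicit designs with the same numbers of tests?
\end{itemize}

\end{document}
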